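# Causality from Correlation When Every k Variables Are Normal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spirtes, Glymour and Scheines inferred direct causal connections from nonvanishing partial correlations, and described that inference as distribution free. It is valid for jointly normal variables. We ask what survives when only every $k$ of the variables are jointly normal. Under that assumption and the Markov condition, an acyclic directed graph admits every positive definite covariance matrix if and only if no two of its vertices are d-separated by fewer than $k$ others. For graphs without unshielded colliders we determine the admissible covariance matrices up to closure. If $k\ge2$ and every d-separation needs more than $k$ vertices, the distribution can be made faithful to the graph, for any covariance matrix with no vanishing partial correlation of order at most $k-2$. The distributions constructed are in general singular, but for one of the sparsest graphs they have positive densities and additive normal errors.

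## 1. Introduction

### 1.1 Causal conclusions drawn from correlations rest on a link with independence

A researcher who advises on policy must say which variables influence which, and often has little more than a covariance matrix to go on. Spirtes, Glymour and Scheines [Spirtes 89] showed how much can be done in that position. Their Principle I connects two variables when no set of the others makes them conditionally independent. Their program MEASURED applies the principle by testing partial correlations.

They recognized that a zero partial correlation need not indicate independence. They held the converse inference to be distribution free, so that a reported connection could be trusted whatever the distribution. That is too strong: conditional independence does not always force a partial correlation to vanish [Baba 04]. Joint normality repairs the argument. How far can that assumption be relaxed?

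### 1.2 The difficulty of checking normality

With 12 variables one can inspect all 66 scatterplots, and perhaps all 220 triples. Dividing each variable into five ranges, however, divides the joint distribution into more than 240 million cells. What can be checked thoroughly is the normality of a few variables at a time. Suppose, generously, that every $k$ variables are *exactly* normal and that the population covariances are known. Which causal conclusions are then safe?

### 1.3 Earlier work on margins and independence

Normal margins do not imply joint normality [Pierce 69]. A distribution can be faithful to a graph while its covariance matrix is not [Kugler 26]. Some covariance constraints, arising from the absence of common causes, hold with no distributional assumptions [Kela 20].

Three results lie closer to ours. Kimeldorf and Sampson approximate an independent pair by pairs with the same one-dimensional margins in which each variable determines the other [Kimeldorf 78]. Shah and Peters approximate continuous distributions by conditionally independent ones, by hiding information in the digits of a conditioning variable [Shah 20]. Neither construction preserves the bivariate margins. Gutmann, Kemperman, Reeds and Shepp show that a density between zero and one can be replaced by the indicator of a set without altering finitely many of its projections [Gutmann 91].

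We must preserve all $k$-dimensional margins exactly while imposing all the independence relations of a graph. We know of no earlier result that says for which graphs this can be done.

## 2. The Claims

Assume that the distribution has the independencies given by d-separation in an acyclic graph, and that every $k$ variables are jointly normal. We prove that:

**(1a)** the graph leaves the covariances unconstrained exactly when it has no d-separation by fewer than $k$ vertices;

**(1b)** fewer than $kn$ edges on $n$ variables can therefore produce any positive definite covariance matrix, and for one such graph they can do so with additive normal errors;

**(2)** if the graph has no unshielded colliders, a partial correlation is forced to vanish exactly when its conditioning set contains a separating set of fewer than $k$ vertices;

**(3)** if $k\ge2$ and the graph has no d-separation by $k$ or fewer vertices, then every positive definite covariance matrix without vanishing partial correlations of order at most $k-2$ arises from such a distribution that is also faithful to the graph.

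## 3. Normality and Statistical Dependence

Let $G$ be an acyclic directed graph on a set $V$ of $n$ real variables, and let $1\le k<n$. We write $X_S$ for the variables in $S$, and $\rho_{xy.S}$ for a partial correlation, whose *order* is $|S|$. A *causal order* lists parents before their children. An *unshielded collider* is a vertex with two nonadjacent parents.

> A distribution is **Markov** to $G$ if every d-separation in $G$ is a conditional independence. It is **faithful** to $G$ if the converse holds as well. A positive definite matrix $\Sigma$ is faithful to $G$ if $N(0,\Sigma)$ is.
>
> A distribution is **$k$-normal** if every $k$ of its variables are jointly normal.
>
> $C_k(G)$ is the set of positive definite covariance matrices of $k$-normal distributions Markov to $G$. $L(G)$ is the corresponding set for jointly normal distributions, the usual linear model.

Faithfulness is Principle III of [Spirtes 89]. We use three standard facts.

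**(F1)** A distribution, with or without a density, is Markov to $G$ if and only if each variable is independent of its predecessors in a causal order given its parents [Lauritzen 90].

**(F2)** The matrices faithful to $G$ are dense in $L(G)$ [Spirtes 93, Theorem 3.2].

**(F3)** Some finite-valued distribution is faithful to $G$ [Meek 95; see also Boeken 24].

Part of the classical argument survives for a simple reason.

**Lemma 1.** *If a distribution is $k$-normal, $|S|<k$, and $x$ and $y$ are independent given $S$, then $\rho_{xy.S}=0$.*

*Proof.* The sets $S\cup\{x\}$ and $S\cup\{y\}$ are each jointly normal. Hence the linear residuals of $x$ and $y$ on $S$ have conditional mean zero given $X_S$. They are conditionally independent, so they are uncorrelated. ∎

## 4. Examples

Conditioning sets have at most $n-2$ members. So by Lemma 1, normality of every $n-1$ variables guarantees that Principle I, applied to population partial correlations, reports no false edge. Normality of every $n-2$ does not.

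Let $k\ge2$, and let $s_1,\dots,s_k,\varepsilon,\varepsilon'$ be independent standard normal variables with distribution function $\Phi$. Put
$$g=\Phi^{-1}\big(\Phi(s_1)+\dots+\Phi(s_k)\bmod 1\big),\qquad x=g+\varepsilon,\qquad y=g+\varepsilon'.$$
The variable $g$ is standard normal and independent of any $k-1$ of the $s_i$. Thus $(s_1,\dots,s_k,x,y)$ is $k$-normal. Each $s_i$ causes $x$ and $y$, and there are no other edges. Yet each $s_i$ is uncorrelated with every other variable, and $\rho_{xy.S}=1/2$ for every $S$. The procedure reports one edge, and that edge is false.

A second example shows that Lemma 1 does not account for every surviving constraint. Take the diamond $x\to s\to y$, $x\to t\to y$, with $k=2$. The pairs $(x,s)$ and $(x,t)$ are normal, and $s$ and $t$ are independent given $x$, so $(x,s,t)$ is normal. The linear residual of $x$ on $s,t$ therefore has mean zero given $s,t$, and also given $s,t,y$. Hence $\rho_{xy.st}=0$, although no single vertex separates $x$ from $y$.

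## 5. Characterizing the Surviving Constraints

### 5.1 Three theorems

**Theorem 1.** *Fix a causal order of $G$. The following are equivalent:*

*(a) $C_k(G)$ contains every positive definite matrix;*

*(b) no two vertices are d-separated by fewer than $k$ vertices;*

*(c) for every $i$, the $i$-th vertex has at least $\min(k,i-1)$ parents.*

When $G$ has no unshielded colliders, its undirected graph is chordal, and d-separation is ordinary separation in that graph [Lauritzen 96]. Let $G^{(k)}$ be the undirected graph joining two vertices whenever no set of fewer than $k$ other vertices separates them in $G$.

**Theorem 2.** *Suppose $G$ has no unshielded colliders. Then $C_k(G)$ is a dense subset of*
$$\{\Sigma\text{ positive definite}:(\Sigma^{-1})_{xy}=0\text{ for all distinct }x,y\text{ nonadjacent in }G^{(k)}\}.$$
*Moreover, $\rho_{xy.S}$ vanishes throughout $C_k(G)$ if and only if some subset of $S$ with fewer than $k$ members separates $x$ from $y$ in $G$.*

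For instance, let each variable in a sequence depend on its $d$ immediate predecessors, or on all its predecessors if it has fewer. If every $d+1$ variables are normal, all the constraints of the linear model hold. If only every $d$ are normal, none need hold.

Both theorems follow from a more general one. Cut a causal order into consecutive segments $R_1,\dots,R_m$. Let $S_j$ be the set of parents of members of $R_j$ that lie outside $R_j$, and put $A_j=S_j\cup R_j$.

> The segments form a **$k$-partition** if, whenever $|R_j|>1$, we have $|S_j|\le k$ and the $i$-th vertex of $R_j$ has at least $\min(k,|S_j|+i-1)$ parents for every $i$.
>
> The **completion** $H$ gives each vertex of $R_j$, as its parents, all earlier members of $A_j$.

By (F1), a distribution is Markov to $H$ exactly when
$$\text{each }R_j\text{ is independent of the earlier segments given }S_j.\tag{1}$$

**Theorem 3.** *Let $H$ be the completion of a $k$-partition of $G$.*

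*(i) $C_k(G)$ contains every matrix faithful to $H$. If there is only one segment, it contains every positive definite matrix.*

*(ii) If $|S_j|<k$ for every $j$, then $C_k(G)\subseteq L(H)$.*

For (ii), a distribution Markov to $G$ is Markov to the larger graph $H$, and so satisfies (1). Lemma 1 turns these independencies into vanishing partial correlations. The normal distribution with the same covariances then satisfies (1) too. Part (i) is proved in Section 6.

### 5.2 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Lemma 1 shows that (a) implies (b). If (c) fails, some vertex has fewer than $k$ parents and has a predecessor that is not a parent. Its parents d-separate it from that predecessor, so (b) fails. Finally, (c) says that $V$ is a $k$-partition with one segment, and Theorem 3(i) gives (a). ∎

*Proof of Theorem 2.* The maximal cliques of a chordal graph can be arranged in a *junction tree*, in which the cliques containing any given vertex form a subtree. The intersection of two neighboring cliques, their *separator*, separates the vertices on the two sides of that tree edge [Lauritzen 96].

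Cut every tree edge whose separator has fewer than $k$ members, and call the resulting subtrees *groups*. Root the tree. List the cliques so that each follows its parent and each group is consecutive. Order the vertices by first appearance, and direct the edges accordingly. The parents of a vertex are then the earlier members of the first clique containing it. This orientation has no unshielded colliders, so it has the same d-separations as $G$ and may replace $G$.

Let $R_j$ consist of the vertices first appearing in group $j$. Then $A_j$ is the union of the group, and $S_j$ is the separator above its top clique, or is empty at the root. Thus $|S_j|<k$. A new vertex of the top clique has all earlier members of $A_j$ as parents. A new vertex of any other clique in the group has at least $k$ parents. We have a $k$-partition, and by Theorem 3 and (F2), $C_k(G)$ is a dense subset of $L(H)$.

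The graph $H$ has no unshielded colliders, and two vertices are adjacent in it exactly when they lie in a common $A_j$. We make two observations.

First, deleting fewer than $k$ vertices cannot disconnect the subgraph of $G$ on $A_j$, since neighboring cliques of a group share at least $k$ vertices. So a set of size less than $k$ separates two vertices in $G$ if and only if it does so in $H$.

Second, suppose $S$ separates $x$ from $y$ in $H$. In the tree of groups, take a path from a group containing $x$ to one containing $y$. If every separator on the path had a member outside $S$, those members would connect $x$ to $y$ in $H$ while avoiding $S$. So $S$ contains one of these separators, which has size less than $k$ and separates $x$ from $y$.

Hence $S$ separates $x$ from $y$ in $H$ exactly when it contains a set of size less than $k$ that separates them in $G$. In particular, the undirected graph of $H$ is $G^{(k)}$, and $L(H)$ is the set displayed in the theorem. The last assertion follows because $C_k(G)$ lies in $L(H)$ and contains a matrix faithful to $H$. ∎

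### 5.3 Two consequences

The construction in Section 6 makes variables deterministic functions of their parents. For the following graph, which has the fewest edges that Theorem 1 allows, the determinism can be removed.

**Corollary 1.** *Every positive definite $\Sigma$ is the covariance matrix of a $k$-normal distribution with a positive density in which*
$$X_i=f_i(X_1,\dots,X_k)+\varepsilon_i\qquad(i>k).$$
*Here the $f_i$ are measurable, and the $\varepsilon_i$ are normal and independent of one another and of $X_1,\dots,X_k$.*

*Proof.* Subtract a small $\sigma^2>0$ from the last $n-k$ diagonal entries of $\Sigma$, keeping it positive definite. With a single segment, Section 6 gives a $k$-normal vector with this covariance whose first $k$ coordinates determine the rest. Add independent $N(0,\sigma^2)$ errors to the remaining coordinates. ∎

One may read $X_1,\dots,X_k$ as correlated latent factors. Counting the factors among the variables, normality of every $k+1$ variables yields all the covariance constraints of linear factor analysis, by Lemma 1. Normality of every $k$ yields none.

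**Corollary 2.** *Fix $k$ and $0<p<1$. On $n$ ordered vertices include each forward edge independently with probability $p$. There is a set $A$ such that every positive definite matrix on $A$ is a submatrix of a member of $C_k(G)$, and the expected size of $V\setminus A$ is bounded independently of $n$.*

*Proof.* Scan the vertices in order. When $i$ have been accepted, accept the next if it has at least $\min(k,i)$ accepted parents. This happens with probability $a_i=\Pr(\mathrm{Bin}(i,p)\ge\min(k,i))>0$. The expected number rejected is at most $\sum_i(1-a_i)/a_i$, which is finite because $1-a_i$ decays exponentially.

Apply Theorem 1 to the subgraph on the accepted set $A$. (If $|A|\le k$, that subgraph is complete and a normal distribution serves.) Let the other variables be independent and normal. ∎

## 6. Constructing the Distributions

We now prove Theorem 3(i). Fix $\Sigma$ as in that statement and let $N=N(0,\Sigma)$, which is Markov to $H$. Call a segment *large* if $|R_j|>1$ and $|A_j|>k$. In all other segments, the parents in $G$ and in $H$ agree.

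We will find a distribution that

- has the covariance and the $k$-dimensional margins of $N$;
- is Markov to $H$; and
- for each large segment, makes any $k$ members of $A_j$ determine all of $A_j$.

This suffices. Each vertex either has the same parents in $G$ as in $H$, or lies in a large segment and has at least $k$ parents in $A_j$. In the second case it is a function of its parents. So (F1) holds for $G$.

The plan is to add rapid oscillations to the density, which tell $k$ variables more about the others while altering no $k$-dimensional margin. Combining oscillations with a continuity point supplied by Baire's theorem is a device from convex integration [De Lellis 09]. The identities below belong to the calculus of Wick exponentials [Janson 97].

### 6.1 Trigonometric polynomials

Give $\mathbb R^V$ the inner product $\langle\alpha,\beta\rangle=\alpha^{\mathsf T}\Sigma\beta$. Let $\Pi_T$ be the orthogonal projection, in this inner product, onto the coordinate subspace $\mathbb R^T$. With $\alpha\cdot x$ the ordinary dot product, put
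$$e_\alpha(x)=\exp\big(i\,\alpha\cdot x+\tfrac12\langle\alpha,\alpha\rangle\big).$$
Then
$$E_N[e_\alpha\mid X_T]=e_{\Pi_T\alpha},\qquad e_\alpha e_\beta=\exp(-\langle\alpha,\beta\rangle)\,e_{\alpha+\beta}.$$

A *trigonometric polynomial* is a finite linear combination of the $e_\alpha$, with arbitrary real frequencies $\alpha$. It is a bounded function. The $e_\alpha$ are linearly independent, so we can define commuting linear operators by
$$\tau_w e_\alpha=e_{\alpha-w},\qquad D_{w,\beta}=I-\exp(-\langle\beta,w\rangle)\,\tau_w.$$
Checking on each $e_\alpha$ gives, for every trigonometric polynomial $u$,
$$E_N[\tau_wu\mid X_T]=\tau_{\Pi_Tw}\,E_N[u\mid X_T],\qquad e_\beta D_{w,\beta}u=(I-\tau_w)(e_\beta u).\tag{2}$$
In particular,
$$E_N[e_\beta D_{w,\beta}u\mid X_T]=0\quad\text{if }\Pi_Tw=0.\tag{3}$$

If $p$ is an ordinary polynomial of degree at most two, then $E_N[e_\gamma\,p]=E_N[p(X+i\Sigma\gamma)]$ has degree at most two in $\gamma$. Its third differences vanish, so (2) gives
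$$E_N[p\,e_\beta\,D_{w,\beta}^3u]=0.\tag{4}$$

Finally, $\tau_w$ multiplies the modulus of a term of frequency $\alpha$ by $\exp(-\langle\alpha,w\rangle+\frac12\langle w,w\rangle)$. Therefore
$$\sup_x\big|\tau_w\big(u\exp(i\lambda a\cdot x)\big)\big|\to0\quad\text{as }\lambda\to\infty,\text{ if }\langle a,w\rangle>0.\tag{5}$$

### 6.2 A perturbation that preserves the margins

Let $\mathcal N$ be the set of distributions $P=(\prod_jh_j)N$, the product running over large segments, such that:

- each $h_j$ is a real trigonometric polynomial in $x_{A_j}$ with positive infimum, and $E_N[h_j\mid X_{S_j}]=1$;
- $P$ has the same covariance and $k$-dimensional margins as $N$.

This set contains $N$. Under $P\in\mathcal N$, the law of $R_j$ given the earlier segments is $h_jN(\,\cdot\mid X_{S_j})$, with $h_j=1$ if the segment is not large. So $P$ is Markov to $H$. For a large segment, $S_j$ has the same margin under $P$ as under $N$, and hence $P_{A_j}=h_jN_{A_j}$.

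For bounded $f$ and $|W|\le k$, write
$$m_{f,W}(P)=E_P[f\mid X_W].$$
This is an element of the fixed Hilbert space $L^2(N_W)$.

**Lemma 2.** *Let $P\in\mathcal N$, let $R_j$ be large, and let $W\subset A_j$ have $k$ members. Let $f$ be a real trigonometric polynomial in $x_{A_j}$ with $|f|\le1$. For large $\lambda$ there are $P_\lambda\in\mathcal N$ converging weakly to $P$, with*
$$\|m_{f,W}(P_\lambda)-m_{f,W}(P)\|^2\longrightarrow\tfrac1{32}\,E_P\big[\operatorname{Var}_P(f\mid X_W)^2\big].$$

*Proof.* Write $A=A_j$ and $r=\prod_{l\ne j}h_l$. Let $B$ consist of zero and the frequencies of $r$.

*Choice of frequency.* Call a $k$-set $T\subset V$ *aligned* if $\Pi_A(\mathbb R^T)=\mathbb R^W$. If $T$ is not aligned, then $\Pi_A(\mathbb R^T)$, having dimension at most $k$, does not contain $\mathbb R^W$. Choose a nonzero $a\in\mathbb R^W$ outside all these finitely many subspaces.

For nonaligned $T$, let $w_T$ be the component of $a$ orthogonal to $\Pi_A(\mathbb R^T)$. Then $w_T\in\mathbb R^A$ and $\langle a,w_T\rangle>0$. Also $\Pi_Tw_T=0$, since $\langle w_T,t\rangle=\langle w_T,\Pi_At\rangle=0$ for $t\in\mathbb R^T$.

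*The perturbation.* We have $E_N[h_j\mid X_W]=1$. So $g=m_{f,W}(P)=E_N[h_jf\mid X_W]$ is a real trigonometric polynomial in $x_W$, with $|g|\le1$. Put
$$u=\tfrac14h_j(f-g),\qquad D=\prod_{\beta\in B}\Big(D_{a,\beta}^3\prod_{T\text{ nonaligned}}D_{w_T,\beta}\Big),$$
$$\delta_\lambda=\operatorname{Re}D\big(u\exp(i\lambda a\cdot x)\big),\qquad P_\lambda=(h_j+\delta_\lambda)\,r\,N.$$
The function $\delta_\lambda$ is a real trigonometric polynomial in $x_A$. The operator $D-I$ is a finite combination of shifts $\tau_w$ with $\langle a,w\rangle>0$. By (5),
$$\delta_\lambda=u\cos(\lambda a\cdot x)+o(1)\quad\text{uniformly in }x.\tag{6}$$
Since $|u|\le h_j/2$, the function $h_j+\delta_\lambda$ has positive infimum for large $\lambda$.

*The margin on $W$.* We have $E_N[u\mid X_W]=0$, and $a\cdot x$ depends only on $x_W$. By the first identity in (2), shifts preserve the property of having conditional mean zero. Hence
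$$E_N[\delta_\lambda\mid X_W]=0.\tag{7}$$

*Nonaligned margins.* The factors of $D$ commute and $r$ is real. So (3) gives
$$E_N[r\delta_\lambda\mid X_T]=E_N[\delta_\lambda\mid X_T]=0$$
for every nonaligned $T$. Every $k$-subset of $A$ is either $W$ or nonaligned, and $S_j$ lies in such a subset. Hence also $E_N[\delta_\lambda\mid X_{S_j}]=0$.

*Aligned margins.* Let $T$ be aligned. Then $T\cap A\subseteq W$. For $t\in T\setminus A$, the linear regression of $t$ on $A$ involves only $W$, so $\rho_{ty.W}=0$ for every $y\in A\setminus W$. Since $\Sigma$ is faithful to $H$, the set $W$ d-separates $T\setminus A$ from $A\setminus W$ in $H$. This is the only use of faithfulness, and it is not needed for a single segment, where $T\setminus A$ is empty.

As $P$ is Markov to $H$, the vectors $X_T$ and $X_A$ are independent given $X_W$ under $P$. For bounded $\psi$, therefore,
$$E_N[r\delta_\lambda\psi(X_T)]=E_P\Big[\frac{\delta_\lambda}{h_j}\psi(X_T)\Big]=E_P\Big[E_P\Big[\frac{\delta_\lambda}{h_j}\,\Big|\,X_W\Big]\,E_P[\psi(X_T)\mid X_W]\Big].$$
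Because $P_A=h_jN_A$ and $P_W=N_W$, the first inner expectation equals $E_N[\delta_\lambda\mid X_W]$. It vanishes by (7).

All $k$-dimensional margins are thus preserved. By (4) the covariances are preserved too, even when $k=1$. Hence $P_\lambda\in\mathcal N$.

*The limit.* Weak convergence follows from (6) and the Riemann–Lebesgue lemma. Also, uniformly,
$$m_{f,W}(P_\lambda)-m_{f,W}(P)=E_N[f\delta_\lambda\mid X_W]=\tfrac14\operatorname{Var}_P(f\mid X_W)\cos(\lambda a\cdot x)+o(1).$$
Square and integrate, using $\cos^2\theta=(1+\cos2\theta)/2$ and the Riemann–Lebesgue lemma again. ∎

### 6.3 Passing to the limit

Let $\mathcal K$ be the weak closure of $\mathcal N$. Its members all have the $k$-dimensional margins of $N$, so it is compact and metrizable. The fixed normal margins make the products $X_xX_y$ uniformly integrable, so its members also have covariance $\Sigma$.

We use Baire's theorem in the following form. A pointwise limit of continuous maps from a complete metric space to a separable metric space is continuous at every point of a dense $G_\delta$ set [Kechris 95, §24].

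For $|W|\le k$, choose an orthonormal basis $\varphi_1,\varphi_2,\dots$ of $L^2(N_W)$ consisting of bounded continuous real functions. For bounded continuous $f$, the map $m_{f,W}$ on $\mathcal K$ is the pointwise limit, in norm, of the continuous maps
$$P\mapsto\sum_{i\le l}E_P[f\varphi_i]\,\varphi_i.$$
Let $\mathcal F$ be the countable family of functions $\cos(\alpha\cdot x)$ and $\sin(\alpha\cdot x)$ with rational $\alpha$. Intersecting countably many dense $G_\delta$ sets, we obtain $P^*\in\mathcal K$ at which $m_{f,W}$ is norm continuous for every $f\in\mathcal F$ and every $W$ with $|W|\le k$. Choose $P_t\in\mathcal N$ converging to $P^*$.

*$P^*$ is Markov to $H$.* Let $f\in\mathcal F$ depend only on $R_j$, and let $\psi\in\mathcal F$ depend only on earlier segments. If $R_j$ is large, (1) gives
$$E_{P_t}[f\psi]=E_{P_t}\big[m_{f,S_j}(P_t)\,\psi\big].$$
This identity passes to $P^*$. Indeed $m_{f,S_j}(P_t)\to m_{f,S_j}(P^*)$ in $L^2(N_{S_j})$, the limit can be approximated in that space by bounded continuous functions, and all the distributions have margin $N_{S_j}$.

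If $R_j$ is not large, the identity holds with the fixed bounded continuous function $E_N[f\mid X_{S_j}]$ in place of $m_{f,S_j}(P_t)$, and passes to the limit directly. Uniqueness of Fourier transforms now gives (1) for $P^*$.

*For a large segment, any $k$ members of $A_j$ determine $A_j$.* Let $W\subset A_j$ have $k$ members, and let $f\in\mathcal F$ depend only on $A_j$. The function
$$\eta(P)=E_P\operatorname{Var}_P(f\mid X_W)=E_Pf^2-\|m_{f,W}(P)\|^2$$
is continuous at $P^*$. Suppose $\eta(P^*)>0$. For large $t$, Lemma 2 and Jensen's inequality give $P_t'\in\mathcal N$ within distance $1/t$ of $P_t$ such that
$$\|m_{f,W}(P_t')-m_{f,W}(P_t)\|^2\ge\eta(P_t)^2/33.$$
Both sequences converge to $P^*$, so the left side tends to zero. The right side does not, a contradiction.

Thus under $P^*$ every such $f$ is almost surely a function of $X_W$. These countably many functions separate points, so $X_{A_j}$ is almost surely a function of $X_W$. This proves Theorem 3. ∎

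## 7. Reliability under Faithfulness

The distributions just constructed may have more independencies than the graph requires. Would assuming Principle III restore the reliability of inference from correlations? For graphs meeting the condition of Theorem 1 with $k+1$ in place of $k$, it would not. The margins to be matched need not even be normal.

**Theorem 4.** *Let $2\le k<n$, and suppose that no two vertices of $G$ are d-separated by $k$ or fewer vertices. Let $Q$ have a continuous positive density on $\mathbb R^V$. Suppose that under $Q$ no two variables are independent given a set of at most $k-2$ others. Then some distribution faithful to $G$ has exactly the $k$-dimensional margins of $Q$.*

The independence hypothesis is necessary, since the statements it concerns are determined by those margins. The proof hides information in digits, as in [Shah 20]. It passes the information along the graph by additive secret sharing. A condition like Theorem 1(c) appears in work on disseminating secrets through networks [Shah 15].

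*Proof.*

*A mixture of cubes.* A dyadic cube of *level* $\ell$ has side $2^{-\ell}$ and corners in $2^{-\ell}\mathbb Z^V$. By (F3), choose $Z=(Z_v)$ faithful to $G$, with values in $\{0,\dots,2^b-1\}$ for some $b$. Generate each $Z_v$ from its parents and an independent error $\varepsilon_v$. Let $q_0$ be the density obtained by drawing $Z$ and then a uniform point of the level-$b$ cube with lower corner $2^{-b}Z$.

Let $q$ be the density of $Q$, and choose $\pi_0>0$ with $\pi_0q_0\le q/2$. For each $\ell\ge b$, replace $q-\pi_0q_0$ on each cube of level $\ell$ by its infimum over the interior of that cube. These step functions increase to $q-\pi_0q_0$ almost everywhere. Taking successive differences gives, almost everywhere,
$$q=\pi_0q_0+\sum_{j\ge1}\pi_jq_j,$$
where $\pi_j\ge0$ and $q_j$ is uniform on a dyadic cube of some level $\ell_j$. Put $\ell_0=b$, and draw $J$ with probabilities $\pi_j$.

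*The digits.* We construct a binary sequence $U_v=(U_v(p))_{p\ge1}$ for each vertex. Fix a causal order. As in the proof of Theorem 1, the first $k+1$ vertices are mutually adjacent and each later vertex has at least $k+1$ parents. Define finitely many *channels*, each with $k+1$ *carriers* and a *message*:

- for each set of $k+1$ vertices, a channel carried by that set, with message $J$;
- for each vertex $v$ after the first $k+1$, a channel carried by $k+1$ of its parents, with message $(J,U_v)$.

Assign disjoint infinite sets of digit positions to the channels. Write each message as a binary sequence. Spread it over the channel's positions by a fixed scheme that repeats every bit infinitely often. At each such position, draw the carriers' digits uniformly subject to their sum modulo two being the message bit. All other digits are independent fair bits.

This definition is not circular. Draw the unconstrained digits first, then the channels of the first kind, and then the vertex channels in reverse causal order. A vertex carries vertex channels only for its children, so $U_v$ is complete before it is needed as a message.

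A set of $k$ vertices omits a carrier of every channel. At every stage, therefore, its new digits are independent fair bits given all earlier draws. So any $k$ of the $U_v$ are independent fair sequences given $J$.

Take $Z$ and its errors independent of $(J,U)$, and put
$$X_v=c_v+\sum_{p>\ell_J}U_v(p)\,2^{-p}.$$
Here $c$ is the lower corner of the $J$-th cube if $J\ge1$, and $c=2^{-b}Z$ if $J=0$. Given $J=j$, the $k$-dimensional margins of $X$ are those of $q_j$. Unconditionally, they are those of $Q$.

Almost surely, the binary digits of the fractional part of $X_v$ agree with $U_v$ at all but finitely many positions. Since every message bit is repeated infinitely often, the values of a channel's carriers determine its message.

*The Markov condition.* Let $v$ come after the first $k+1$ vertices. Its parents determine $J$ and $U_v$, and when $J=0$ they also determine their own $Z$-values. Thus $X_v$ is a function of its parents and of $\varepsilon_v$, and $\varepsilon_v$ is independent of the predecessors of $v$. The first $k+1$ vertices have all their predecessors as parents. So (F1) applies.

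*Faithfulness.* Suppose $X_x$ and $X_y$ are independent given $X_S$. There are four cases.

1. If $|S|\le k-2$, the same independence holds under $Q$, contrary to hypothesis.

2. If $|S|=k-1$, the margins on $S\cup\{x\}$ and $S\cup\{y\}$ have densities. The independence would give $S\cup\{x,y\}$ a density too. But this set carries a channel, so the parity of its digits is eventually constant along a fixed infinite set of positions. That event has Lebesgue measure zero, a contradiction.

3. If $|S|=k$, each of $S\cup\{x\}$ and $S\cup\{y\}$ determines $J$. The independence makes $J$ independent of itself given $X_S$, and so a function of $X_S$. But $X_S$ has a density given $J=0$, and an almost everywhere positive density given $J\ne0$. This too is a contradiction.

4. If $|S|\ge k+1$, then $X_S$ determines $J$, so the independence persists given $J=0$. On that event, $X_v$ carries the same information as $Z_v$ together with the digits of $U_v$ after position $b$. Since $Z$ is independent of $(J,U)$, the law of $(Z_x,Z_y)$ given $X_S$ is there its law given $Z_S$. So $Z_x$ and $Z_y$ are independent given $Z_S$. As $Z$ is faithful, $S$ d-separates $x$ from $y$.

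Independence of two sets implies independence of each pair of their members, and d-separation of all the pairs implies d-separation of the sets. So $X$ is faithful to $G$. ∎

For example, let $k=2$. Let $G$ be any graph whose $i$-th vertex has at least $\min(3,i-1)$ parents. Let $G'$ be any acyclic graph on the same variables with just one parentless vertex, so that no pair is d-separated by the empty set. Take $Q$ normal and faithful to $G'$. The theorem gives a population that satisfies Principle III for $G$ and in which every pair of variables is exactly normal. Any procedure that reads its covariances, rank correlations or other bivariate population quantities gives the answer it would give for $Q$, whose graph is $G'$.

## 8. Conclusion

For graphs without unshielded colliders, the normality needed to justify a vanishing partial correlation can be stated exactly. One needs joint normality of one more variable than there are in the smallest separating subset of the conditioning set. For arbitrary acyclic graphs, Theorem 1 identifies exactly when no covariance constraint survives. Theorem 4 shows that, with one more parent per vertex, faithfulness does not remove the difficulty.

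Three questions remain. We have not determined $C_k(G)$ for every graph, and the diamond shows that the rule of Theorem 2 does not extend unchanged. We do not know whether Theorem 4 holds with $k$ parents in place of $k+1$. Finally, the general constructions are singular, and even the functions in Corollary 1 are only known to be measurable. It would be useful to know which smoothness bounds, combined with normal margins, keep the partial correlations of d-separated variables small.
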